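# How Often Must You Share Your Representation? The Tight Privacy-Utility-Round Tradeoff in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CENTAUR algorithm of Shen et al. (2023) learns a shared linear representation of $d$-dimensional inputs under user-level differential privacy from about $d$ clients, where earlier methods needed $d^{3/2}$. It uses logarithmically many communication rounds, each of which publishes a clipped and Gaussian-noised sum. We ask how much of this gain survives with only $R$ rounds, if the clients may send any messages they like. For noisy labels we determine the optimal error for every $R$, up to polylogarithmic factors in the number of clients. Under a constant privacy budget, $\tilde\Theta(d^{1+1/(R+1)})$ clients are necessary and sufficient. Thus $d^{3/2}$ is optimal for one round, two rounds give $d^{4/3}$, and the full $\sqrt d$ improvement takes $\Theta(\log d/\log\log d)$ rounds. The lower bound allows messages of any dimension and arbitrary reuse of local data.

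## 1 Introduction

In federated representation learning, $n$ clients jointly train a feature extractor while each keeps a personal head. Privacy is usually enforced by one server operation: clip the clients' messages, add them, add Gaussian noise, and broadcast the result. For linear representations, Jain et al. (2021) obtained a privacy error of order $d^{3/2}/(n\epsilon)$. Shen et al. (2023) reduced it to $d/(n\epsilon)$, using a private power method followed by private gradient steps.

The first rate can be reached with a single broadcast, whereas CENTAUR needs a long sequence of them. Rounds are expensive, because each one requires the devices to synchronize. Could a better client procedure deliver the $\sqrt d$ improvement in one or two rounds? If not, what is each round worth?

**Contributions.** We answer both questions for all protocols built from this server operation. Let $\rho\asymp\epsilon^2/\log(1/\delta)$ be the privacy budget, and define

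$$
\beta(n)=\max\Big\{\frac{d}{n\sqrt\rho},\ \sqrt{\frac dn}\Big\},\qquad 
\mathcal E_R(n)=\beta(n)+\frac{d^{3/2}}{n\sqrt\rho}\,\beta(n)^{R-1}. \tag{1}
$$

The optimal error after $R$ rounds is $\min\{1,\mathcal E_R(n)\}$, up to constants and a polylogarithmic rescaling of $n$ that is uniform in $R$ (Theorems 5.1 and 5.2). So the first round leaves an excess error of $d^{3/2}/(n\sqrt\rho)$, and each later round multiplies the excess by $\beta$. For constant $\epsilon$ and constant accuracy, this gives:

| Rounds | $1$ | $2$ | $3$ | $R$ | $\Theta(\log d/\log\log d)$ |
|---|---|---|---|---|---|
| Clients necessary and sufficient, up to logarithms | $d^{3/2}$ | $d^{4/3}$ | $d^{5/4}$ | $d^{1+1/(R+1)}$ | $d$ |

The main technical contribution is the lower bound. It accounts for privacy noise and sampling noise together, although the broadcasts make the clients' datasets dependent.

In this summary the rank, the local sample size and the label noise level $\sigma$ are treated as constants. The upper bound includes $\sigma=0$. The lower bound loses a factor polynomial in $1/\sigma$, so it covers the noisy model of Jain et al. but not the exactly noiseless case analyzed by Shen et al.

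### 1.1 Related Work

CENTAUR is a private version of FedRep (Collins et al., 2021). Snedeker et al. (2025) analyze private FedRep with noisy labels and sub-Gaussian features. In terms of $d$, $n$ and $\epsilon$, their initializer attains $\mathcal E_1$, and their iterative phase attains $\beta$ from a warm start. These are the two endpoints of (1). The rate $\beta$ is also familiar from private PCA (Cai et al., 2024). We know of no earlier result on the dependence on $R$ for this problem.

Our algorithm combines the noisy block power method of Hardt and Price (2014) with the cross-moment estimator of Duchi et al. (2022). What we add is the choice of block size and an analysis that is tight for each $R$.

The closest lower bounds concern a matrix with a planted spike. Simchowitz et al. (2018) treat matrix-vector queries. Kacham and Woodruff (2023) treat general linear measurements, prove that $d^{2-\Omega(1)}$ measurements per round require $\Omega(\log d/\log\log d)$ rounds, and note that larger blocks save rounds. From these works we take the plan of bounding the growth of information per round. Their proofs use linear queries and fresh Gaussian noise in each new query direction. Our messages are arbitrary nonlinear functions of reused data.

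Interaction is also known to help under local privacy (Acharya et al., 2022), and Li et al. (2024) apply the van Trees inequality to federated private PCA. In those models each client privatizes its own messages, so the datasets remain independent given the parameter and the transcript. This fails for a noisy sum. We use a spherical form of the van Trees inequality (see Gill and Levit, 1995), a client-by-client score bound in the spirit of Cai et al. (2023), and an averaging step inspired by the pinning lemma of Montanari (2008).

## 2 Notations and Background on Privacy

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $s_k$ for the $k$th largest singular value. Set $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$ and $\mathrm{clip}(X;\zeta)=X\min\{1,\zeta/\|X\|_F\}$. The letter $C$ denotes absolute constants. Throughout, $n\ge d\ge4$ and $L=\log n$.

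**User-level RDP.** A mechanism is $(\alpha,\epsilon')$-RDP if replacing the whole dataset of one client changes its output law by at most $\epsilon'$ in Rényi divergence of order $\alpha$. If it is $(\alpha,2\alpha\rho)$-RDP for all $\alpha>1$, then it is $(2\rho+\sqrt{8\rho\log(1/\delta)},\delta)$-DP. For $\epsilon\le1$ and $\delta\le1/n$, the choice $\rho=\epsilon^2/(16\log(1/\delta))$ therefore gives $(\epsilon,\delta)$-DP and satisfies $\rho\le1/L$.

**Threat Models.** All broadcasts are public, and the server acts only on noisy sums. This describes CENTAUR, and it describes an untrusted server behind secure aggregation with distributed noise. A curator who computes on the raw data can simulate any number of rounds internally and is outside our scope.

## 3 Problem Formulation

Client $i$ holds $S_i=\{(x_{ij},y_{ij})\}_{j=1}^m$ with

$$y_{ij}=\langle x_{ij},B^*w_i\rangle+\sigma\nu_{ij}.$$

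Here $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, $w_i\in\mathbb R^k$ is the client's head, and the $\nu_{ij}$ are independent standard Gaussians. The error of a column-orthonormal estimate $\hat B\in\mathbb R^{d\times k}$ is $\mathrm{dist}(\hat B,B^*)=\|(I-\hat B\hat B^\top)B^*\|$.

**Definition 3.1.** An *$R$-round aggregation protocol with budget $\rho$* broadcasts

$$Y_t=\sum_{i=1}^n\phi_{t,i}(S_i;Y_{<t})+W_t,\qquad W_t\sim\mathcal N(0,I),\qquad t=1,\dots,R,$$

and outputs a function of $Y_{\le R}$. The messages $\phi_{t,i}$ are measurable maps into Euclidean spaces of any dimension, and may use public or private randomness. The only constraint is that $\sum_t\|\phi_{t,i}(S;y_{<t})\|^2\le\rho$ for all $i$, $S$ and $y$.

Clipping at $\zeta_t$ with noise multiplier $\sigma_t$ corresponds to $\phi_{t,i}=\mathrm{clip}(\cdot\,;\zeta_t)/(\sigma_t\zeta_t)$ and $\rho=\sum_t\sigma_t^{-2}$. The definition thus contains CENTAUR with full participation, including its initialization, under every choice of client procedure. Sums computed in parallel count as one round. We do not model privacy amplification by secret sampling of clients.

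**Remark 3.1 (Privacy guarantee).** For neighboring datasets, the log-likelihood ratio of the transcript is $\sum_t(\langle\Delta_t,W_t\rangle-\|\Delta_t\|^2/2)$. Each $\Delta_t$ is determined before $W_t$ is drawn, and $\sum_t\|\Delta_t\|^2\le4\rho$. Hence every such protocol is $(\alpha,2\alpha\rho)$-RDP for all $\alpha>1$.

## 4 Private Representation Learning in $R$ Rounds

**Algorithm 1.** Set

$$T=\min\{R,\,1+\lceil\log_2d\rceil\},\qquad r=\min\{d,\lceil C(k+L)+n\rho/d\rceil\},\qquad \zeta=CL^2\sqrt{dr}.$$

1. Draw a uniformly random column-orthonormal $Q_0\in\mathbb R^{d\times r}$. Assign each client independently and uniformly to one of the groups $\mathcal C_1,\dots,\mathcal C_T$.
2. For $t=1,\dots,T$:
   - **Client** $i\in\mathcal C_t$ computes $M_i=(y_{i1}x_{i1})(y_{i2}Q_{t-1}^\top x_{i2})^\top$.
   - **Server** publishes $\bar Y_t=\frac Tn\big(\sum_{i\in\mathcal C_t}\mathrm{clip}(M_i;\zeta)+\zeta W_t/\sqrt\rho\big)$, and lets $Q_t$ be an orthonormal basis of its column space.
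3. Return the top $k$ left singular vectors of $\bar Y_T$.

Each client speaks once, so the budget is $\rho$. The block size $r\approx n\rho/d$ is the largest at which the privacy noise stays below the sampling noise. The extra columns therefore improve the random start without slowing later rounds. With $d\times k$ messages, as in CENTAUR, the same calculation asks for $d^{1+1/R}$ clients at constant $\epsilon$.

## 5 The Tight Utility-Privacy-Round Trade-off

**Assumption 5.1.** The $x_{ij}$ are independent and centered, with covariance $I_d$ and sub-Gaussian norm at most $2$. Also $m\ge2$ and $0\le\sigma\le1$.

**Assumption 5.2.** The heads satisfy $\|w_i\|\le1$ and $\frac1n\sum_iw_iw_i^\top\succeq\lambda I_k$ for some $\lambda>0$.

**The hard instance.** Let $d$ be even, and fix an orthogonal matrix $K$ with $K^\top=-K$. Draw $b$ uniformly from the unit sphere and put $B^*=[b,Kb]$, so that $k=2$. The features are standard Gaussian. The heads are $w_i=(\cos\vartheta_i,\sin\vartheta_i)$, with independent uniform phases $\vartheta_i$. By Hoeffding's inequality, Assumption 5.2 holds with $\lambda=1/4$ except with probability $4e^{-n/16}$.

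**High level idea.** Let $N_t$ measure the Fisher information about $b$ per coordinate after $t$ rounds. Constant accuracy requires $N_R$ to be of order $d$. Rotating the basis of $B^*$ does not change the law of the data, and this symmetry lets us write a client's score as $\xi_ib$ for a centered random matrix $\xi_i$. We split $b$ into a part that earlier rounds have revealed and a remainder. Privacy noise limits what the remainder contributes, and sampling noise limits what the revealed part contributes.

With $u=n^2\rho/d^2$, the outcome is that $N_1$ is at most about $u$, and each later round multiplies the information by at most about $\min\{u,n/d\}=\beta^{-2}$. Algorithm 1 makes progress at this same rate.

**Theorem 5.1 (Utility Analysis).** Under Assumptions 5.1 and 5.2, for every $R\ge1$, Algorithm 1 satisfies

$$\mathrm{dist}(\hat B,B^*)\le\mathcal E_R(n/\Lambda_+),\qquad\Lambda_+=CL^8(k+L)/\lambda^2,$$

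with probability at least $1-n^{-2}$.

**Theorem 5.2 (Lower Bound).** Let $0<\sigma\le1$ and $\rho\le1/L$. For every $R\ge1$, every $R$-round aggregation protocol with budget $\rho$ satisfies, on the hard instance,

$$\big(\mathbb E\,\mathrm{dist}(\hat B,B^*)^2\big)^{1/2}\ge\Big(1-\frac2{\sqrt d}\Big)\frac{\mathcal E_R(\Lambda n)}{2+\mathcal E_R(\Lambda n)},\qquad\Lambda=(2mL/\sigma)^C.$$

The proofs are in Appendix B and Appendices C to E, respectively.

**Overall trade-off.** The two theorems determine how many clients $R$ rounds require.

**Corollary 5.1.** Let $d$ be even and larger than an absolute constant, let $\rho\le1/L$, and let $m$ and $1/\sigma$ be at most polylogarithmic in $n$. Put

$$n_1=\frac{d^{1+1/(2R)}}{\sqrt\rho},\qquad n_2=d\Big(\frac d\rho\Big)^{1/(R+1)}.$$

Consider reaching error $0.2$ with probability $2/3$ on all instances with $k=2$ and $\lambda=1/4$. This is possible in $R$ rounds if $n\ge(n_1+n_2)\,\mathrm{polylog}(n)$, and impossible if $n\le(n_1+n_2)/\mathrm{polylog}(n)$.

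*Proof.* The second term of $\mathcal E_R(n)$ equals $\max\{(n_1/n)^R,(n_2/n)^{(R+1)/2}\}$, and $\beta(n)\le\max\{n_1/n,\sqrt{n_2/n}\}$. Sufficiency follows from Theorem 5.1. If $\Lambda n\le(n_1+n_2)/C$, Theorem 5.2 gives a mean squared error of at least $0.8$. A successful protocol would have at most $0.04+1/3+4e^{-n/16}<0.8$. ∎

Privacy noise alone accounts for $n_1$. The term $n_2$, which involves both kinds of noise, dominates whenever $\rho\ge d^{-1/R}$. When $1/\rho$ is polylogarithmic, $d\,\mathrm{polylog}(d)$ clients suffice if and only if $R=\Omega(\log d/\log\log d)$.

**Conclusion.** With noisy labels, the $\sqrt d$ improvement cannot be obtained from Gaussian aggregation without interaction, and (1) gives the value of each round. We have not determined the sharp dependence on $m$, $k$ and $\sigma$. In particular, the lower bound for $\sigma=0$ remains open.

## A More on Preliminaries

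### A.1 Concentration Inequalities

We use three published facts.

**(F1) Matrix Rosenthal inequality** (Chen et al., 2012, Theorem A.1, after symmetrization and Hermitian dilation). Take at most $n$ independent centered matrices $X_i$, each with at most $n$ rows and columns. Let $v^2=\max\{\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|\}$. For $q\ge2L$,

$$\Big\|\sum X_i\Big\|_{L^q}\le C\big(\sqrt q\,v+q\max_i\|X_i\|_{L^q}\big).$$

**(F2) Gaussian matrices** (Davidson and Szarek, 2001). For $j\ge j'$, all singular values of a standard Gaussian $j\times j'$ matrix are within $\sqrt{j'}+s$ of $\sqrt j$, except with probability $2e^{-s^2/2}$.

**(F3) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$.

### A.2 Integration by Parts on the Sphere

Let $\psi$ be smooth near the unit sphere, and let $\pi\propto e^\psi$ be a probability density on the sphere. Write

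$$P=I-bb^\top,\qquad h=P\nabla\psi,\qquad v=(d-1)b-h.$$

Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $b^\perp$, and let $\partial_j$ differentiate along $e_j$. For a smooth field $V$ with values in $\mathbb R^d$, the divergence theorem gives $\int\sum_j\langle e_j,\partial_jV\rangle=(d-1)\int\langle V,b\rangle$. Applying it to $\pi V$ yields

$$\mathbb E_\pi\langle V,v\rangle=\mathbb E_\pi\sum_j\langle e_j,\partial_jV\rangle. \tag{2}$$

**Lemma A.1.** Let $A(b)$ be a smooth $d\times d$ matrix field, and put $a=\|A\|_F+\|\nabla A\|_F$. Suppose that $-\nabla^2\psi\preceq\eta(b)I$ with $\eta\ge0$. Then

$$\mathbb E_\pi\|Ab\|^2\le C\,\mathbb E_\pi\Big[a^2\Big(\frac1d+\frac{\|h\|^2}{d^2}\Big)\Big], \tag{3}$$

$$\mathbb E_\pi\|Av\|^2\le C\,\mathbb E_\pi\big[a^2(d+\eta+\|\nabla\psi\|)\big]. \tag{4}$$

*Proof.* For a smooth field $z$, take $V=A^\top Az$ in (2). The product rule gives

$$\langle e_j,\partial_jV\rangle=\langle(\partial_jA)e_j,Az\rangle+\langle Ae_j,(\partial_jA)z\rangle+\langle Ae_j,A\partial_jz\rangle.$$

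Summing over $j$ and using Cauchy–Schwarz,

$$\mathbb E_\pi\langle Az,Av\rangle\le\mathbb E_\pi\Big[\sqrt d\,a\|Az\|+a^2\|z\|+\sum_j\langle Ae_j,A\partial_jz\rangle\Big]. \tag{5}$$

For $z=b$, the last sum is at most $a^2$. Hence

$$(d-1)\mathbb E_\pi\|Ab\|^2\le\mathbb E_\pi\big[a\|Ab\|(\sqrt d+\|h\|)+2a^2\big],$$

and the AM–GM inequality gives (3).

For $z=v$, direct differentiation gives

$$\partial_jv=(d-1+\langle b,\nabla\psi\rangle)e_j-P\nabla^2\psi\,e_j+\langle h,e_j\rangle b.$$

So the last sum in (5) is at most $a^2(d+\eta+2\|\nabla\psi\|)$. Also $\|v\|\le d+\|\nabla\psi\|$ and $\sqrt d\,a\|Av\|\le(\|Av\|^2+da^2)/2$. This proves (4). ∎

## B Utility Analysis of Algorithm 1

*Proof of Theorem 5.1.* Define

$$\gamma=\frac{CL^4}{\lambda}\Big(\sqrt{\frac dn}+\frac{d\sqrt r}{n\sqrt\rho}\Big).$$

The choice of $r$ gives $8\gamma\le\sqrt{\Lambda_+}\,\beta(n)\le\beta(n/\Lambda_+)$. If $\gamma>1/4$ the claim is trivial, so assume $\gamma\le1/4$. We analyze the process without clipping, and show that the threshold is never reached. There are at most $Cn$ events below, and each fails with probability at most $n^{-C'}$, where $C'$ can be made as large as needed.

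**Control of the perturbation.** Let $\Gamma_t=\frac Tn\sum_{i\in\mathcal C_t}w_iw_i^\top$. By (F1) and Markov's inequality, $\|\Gamma_t-\mathbb E\Gamma_t\|\le CL^2/\sqrt n\le\lambda/2$. Hence $\Gamma_t\succeq\lambda I/2$. Condition on the groups and write

$$\bar Y_t=B^*\Gamma_tB^{*\top}Q_{t-1}+E_t.$$

The data of $\mathcal C_t$ are independent of the earlier rounds, and $E_t$ is centered given those rounds.

Let $U$ and $V$ be column-orthonormal matrices fixed before round $t$, each with at most $j\le d$ columns. Then $U^\top M_iV=z_1z_2^\top$, where $z_1=y_{i1}U^\top x_{i1}$ and $z_2=y_{i2}(Q_{t-1}V)^\top x_{i2}$ are independent. Every unit marginal of $z_1$ or $z_2$ has $L^q$ norm at most $Cq$.

With $U$ and $V$ identity matrices, this shows that $\|M_i\|_F$ has $L^q$ norm at most $Cq^2\sqrt{dr}$. Taking $q=CL$ shows that clipping is inactive. For general $U$ and $V$, (F1) applies with $v^2\le Cnj$ and $\|X_i\|_{L^q}\le Cq^2j$. By (F2), $\|U^\top W_tV\|\le C\sqrt{jL}$. Together these give

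$$\|U^\top E_tV\|\le\frac{CT}n\Big(\sqrt{Lnj}+L^3j+\frac{\zeta\sqrt{jL}}{\sqrt\rho}\Big)\le\frac{\gamma\lambda}2\sqrt{\frac jd}. \tag{6}$$

In particular, $\|E_t\|\le\gamma\lambda/2$.

**Growth of the overlap.** Let $o_t=s_k(B^{*\top}Q_t)$. We first show that $o_0\ge\frac12\sqrt{r/d}$. This is clear if $r=d$. Otherwise $Q_0^\top B^*$ is distributed as the first $r$ rows of $X(X^\top X)^{-1/2}$, for a standard Gaussian $X\in\mathbb R^{d\times k}$. The bound then follows from (F2) and $r\ge C(k+L)$.

Suppose $o_{t-1}\ge\frac12\sqrt{k/d}$. Let $V\in\mathbb R^{r\times k}$ be an orthonormal basis of the row space of $B^{*\top}Q_{t-1}$. By (6),

$$s_k(B^{*\top}\bar Y_tV)\ge\frac\lambda2\Big(o_{t-1}-\gamma\sqrt{\frac kd}\Big)\ge\frac{\lambda o_{t-1}}4,\qquad\|(I-B^*B^{*\top})\bar Y_tV\|\le\frac{\gamma\lambda}2.$$

So the largest principal angle between $\bar Y_tV$ and $B^*$ has tangent at most $2\gamma/o_{t-1}$. The columns of $\bar Y_tV$ lie in the span of $Q_t$, which gives

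$$1/o_t\le1+2\gamma/o_{t-1}.$$

This preserves the hypothesis $o_t\ge\frac12\sqrt{k/d}$. Iterating, $1/o_{T-1}\le2+2(2\gamma)^{T-1}\sqrt{d/r}$.

**Final result.** The signal part of $\bar Y_T$ has rank $k$, so $\|(I-\hat B\hat B^\top)\bar Y_T\|\le\|E_T\|$. Therefore

$$\mathrm{dist}(\hat B,B^*)\le\frac{2\|E_T\|}{\lambda o_{T-1}/2}\le4\gamma+4\gamma\sqrt{d/r}\,(2\gamma)^{T-1}.$$

If $r=d$ or $T<R$, this is at most $8\gamma\le\beta(n/\Lambda_+)$. Otherwise $T=R$ and $r\ge n\rho/d$, so $4\gamma\sqrt{d/r}\le\Lambda_+d^{3/2}/(n\sqrt\rho)$. In both cases the error is at most $\mathcal E_R(n/\Lambda_+)$. ∎

## C Analysis of the Lower Bound

From now on, $x\lesssim y$ means $x\le(2mL/\sigma)^Cy$, and every moment order satisfies $2\le q\le CL$. No hidden factor depends on $t$ or $R$. We condition on the public randomness, and include each client's private randomness in $S_i$. The symbol $\nabla$ differentiates in $b$ with all observations held fixed.

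**A symmetry identity.** Multiply the labels by $\tau=(1+\sigma^2)^{-1/2}$. For $\|\theta\|<1$, let $\gamma_\theta$ be the density of $m$ independent centered Gaussian pairs $(x,y)$ with covariance $\left(\begin{smallmatrix}I&\theta\\\theta^\top&1\end{smallmatrix}\right)$. Since $B^*w_i=e^{\vartheta_iK}b$, the datasets are i.i.d. given $b$, with density

$$p_b=\mathbb E_\vartheta\,\gamma_{\tau e^{\vartheta K}b}.$$

This formula defines a smooth family on the ball $\|b\|<1/\tau$. Put

$$H_j=\nabla^jp_b/p_b,\qquad\xi_i=K^\top H_2(S_i)K.$$

The invariance $p_{e^{\vartheta K}b}=p_b$ gives $\langle\nabla p_b,Kb\rangle=0$ throughout the ball. Differentiating again gives $\nabla^2p_b\,Kb+K^\top\nabla p_b=0$. Equivalently,

$$H_1(S_i)=\xi_ib. \tag{7}$$

**Scores of groups.** Split the noise as $W_t=W_t^1+W_t^2+W_t^3$. The three layers are independent with law $\mathcal N(0,I/3)$, whose density we denote by $\varphi$. For $G\subseteq[n]$ and a layer $c$, define

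$$Z^c_{G,t}=\sum_{i\in G}\phi_{t,i}(S_i;Y_{<t})+W^c_t.$$

Let $\mathcal F_G^{c,t}$ be the $\sigma$-field generated by $b$, the data outside $G$, the other two layers, and $Z^c_{G,\le t}$. By induction on the rounds, $Y_{\le t}$ is $\mathcal F_G^{c,t}$-measurable. It follows that $\mathcal F_G^{c,t}\subseteq\mathcal F_{G'}^{c,t}$ whenever $G'\subseteq G$.

Given all the data and the other two layers, the density of $Z^c_{G,\le t}$ is

$$\ell_G^{c,t}(S_G)=\prod_{s\le t}\varphi\Big(Z^c_{G,s}-\sum_{i\in G}\phi_{s,i}(S_i;Y_{<s})\Big).$$

Let $f_G^{c,t}(b)=\int\ell_G^{c,t}(S_G)\prod_{i\in G}p_b(S_i)\,dS_G$, with $Z$ and $Y$ held fixed. By Bayes' rule, the conditional density of $S_G$ given $\mathcal F_G^{c,t}$ is $\ell_G^{c,t}\prod_{i\in G}p_b/f_G^{c,t}$. Using (7), the score of the group is

$$g_G^{c,t}:=P\nabla\log f_G^{c,t}=\mathbb E\Big[\sum_{i\in G}P\xi_ib\ \Big|\ \mathcal F_G^{c,t}\Big]. \tag{8}$$

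The layers are exchangeable, so $\mathcal J_t(G)=\mathbb E\|g_G^{c,t}\|^2$ does not depend on $c$. Set

$$\mathcal J_t=\max_G\mathcal J_t(G),\qquad N_t=\mathcal J_t/d,\qquad u=n^2\rho/d^2.$$

Note that $N_0=0$ and $\min\{u,n/d\}=\beta^{-2}$, where $\beta=\beta(n)$.

**Lemma C.1 (One-step growth).** For every $t\ge1$:

- (a) $N_t\lesssim u\,(1+N_{t-1})$.
- (b) $N_t\lesssim\frac nd\,(1+u+N_{t-1})$.
- (c) $N_t\lesssim d\beta^{-2}$.

The lemma is proved in Appendix D.

*Proof of Theorem 5.2.* Let $\Lambda_0\ge1$ bound the hidden factors in Lemma C.1, and take $\Lambda\ge4\Lambda_0$. We claim that

$$N_R\le\max\{1,\ \Lambda u(\Lambda\beta^{-2})^{R-1}\}. \tag{9}$$

There are three cases, each handled by induction on $t$.

- If $\Lambda_0u\le1/2$, then (a) gives $N_t\le1$.
- If $\Lambda_0u>1/2$ and $u\le n/d$, then (a) gives $N_t\le(\Lambda u)^t$.
- If $u>n/d\ge1$, then (a) gives $N_1\le\Lambda u$, and (b) gives $N_t\le\Lambda u(\Lambda n/d)^{t-1}$.

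Since $\beta(\Lambda n)\le\beta/\sqrt\Lambda$, part (c) shows that $\sqrt{N_R/d}$ is at most the reciprocal of the first term of $\mathcal E_R(\Lambda n)$. By (9), it is also at most $d^{-1/2}$ plus the reciprocal of the second term. Hence

$$\sqrt{\mathcal J_R}/d\le d^{-1/2}+2/\mathcal E_R(\Lambda n). \tag{10}$$

Now apply (2) to the posterior of $b$ given $Y_{\le R}$, with $V=(I-\hat B\hat B^\top)b$. Here $h=\mathbb E[g_{[n]}^{1,R}\mid Y_{\le R},b]$, so $\mathbb E\|h\|^2\le\mathcal J_R$. Also $\langle V,b\rangle=\|V\|^2$ and $\sum_j\langle e_j,\partial_jV\rangle=d-2-\|V\|^2$. Since $\|V\|\le1$, we obtain

$$d-2=d\,\mathbb E\|V\|^2-\mathbb E\langle V,h\rangle\le\|V\|_{L^2}\big(d+\sqrt{\mathcal J_R}\big).$$

Finally, $\|V\|\le\mathrm{dist}(\hat B,B^*)$. The theorem follows from (10) and $(1-2/d)/(1+d^{-1/2})\ge1-2/\sqrt d$. ∎

## D Proof of the One-step Growth Lemma

### D.1 Auxiliary Lemmas

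Fix $t\ge1$. Abbreviate $\mathcal F_i=\mathcal F_{\{i\}}^{1,t}$ and $f_i=f_{\{i\}}^{1,t}$, and define

$$A_i=\mathbb E[\xi_i\mid\mathcal F_i]=K^\top\frac{\nabla^2f_i}{f_i}K,\qquad a_i=\|A_i\|_F+\|\nabla A_i\|_F.$$

The next three lemmas are proved in Appendix E.

**Lemma D.1 (Sampling noise).** For every $G\subseteq[n]$,

$$\Big\|\sum_{i\in G}\xi_i\Big\|_{L^q}\lesssim\sqrt{nd},\qquad\Big\|\sum_{i\in G}\xi_i^2\Big\|_{L^q}\lesssim nd,\qquad\Big\|\sum_{i\in G}H_1(S_i)H_1(S_i)^\top\Big\|_{L^q}\lesssim n.$$

**Lemma D.2 (Privacy noise).** For every $i$, $\|a_i\|_{L^q}\lesssim\sqrt\rho$.

**Lemma D.3 (Small total influence).** There is a deterministic partition $[n]=G_2\sqcup G_3$ for which

$$\bar h=g_{G_2}^{2,t-1}+g_{G_3}^{3,t-1}\qquad\text{and}\qquad h_i=g_{G_2\setminus i}^{2,t-1}+g_{G_3\setminus i}^{3,t-1}$$

satisfy $\sum_{i=1}^n\mathbb E\|h_i-\bar h\|^2\le6\mathcal J_{t-1}$.

We also need to bound products of dependent variables. If $X,X'\ge0$ and $\|X'\|_{L^4}\lesssim n^2$, then

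$$\|XX'\|_{L^2}\lesssim\|X\|_{L^{q_0}}\big(\|X'\|_{L^2}+1\big),\qquad q_0=16L. \tag{11}$$

To see this, split on the event $X>e\|X\|_{L^{q_0}}$, which has probability at most $n^{-16}$. By Hölder's inequality, this event contributes at most $n^{-2}\|X\|_{L^8}\|X'\|_{L^4}$.

By (8) and Lemma D.1, every group score has $L^4$ norm $\lesssim n$. So (11) applies when $X'$ is $\|h_i\|$, $\|\bar h\|$ or $(\sum_i\|h_i-\bar h\|^2)^{1/2}$.

### D.2 Proof of Lemma C.1

**A refined view for each client.** With the partition from Lemma D.3, define

$$\mathcal V_i=\big(Z^1_{\{i\},\le t},\ Z^2_{G_2\setminus i,<t},\ Z^3_{G_3\setminus i,<t}\big).$$

This view is $\mathcal F_i$-measurable. In each round $s<t$ its three components add up to $Y_s$, so $A_i$ is a function of $(\mathcal V_i,b)$.

Given the data and the earlier rounds, the components of the view in a new round are independent Gaussians. The density of $\mathcal V_i$ given the data is therefore $\ell^{1,t}_{\{i\}}\ell^{2,t-1}_{G_2\setminus i}\ell^{3,t-1}_{G_3\setminus i}$. The three factors involve disjoint sets of clients. Integrating out the data shows that the posterior of $b$ given $\mathcal V_i$ is proportional to $e^{\psi_i}$, where

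$$\psi_i=\log f_i+\log f^{2,t-1}_{G_2\setminus i}+\log f^{3,t-1}_{G_3\setminus i},\qquad P\nabla\psi_i=PA_ib+h_i. \tag{12}$$

The point of this construction is that $h_i$ involves only rounds before $t$. In particular, $\|h_i\|_{L^2}\le2\sqrt{\mathcal J_{t-1}}$.

Let $s=\sum_{j=1}^nH_1(S_j)$ be the score of the complete data. Differentiation under the integral gives $\nabla\psi_i=\mathbb E[s\mid\mathcal V_i,b]$ and

$$-\nabla^2\psi_i=\mathbb E\Big[\sum_j(H_1H_1^\top-H_2)(S_j)\ \Big|\ \mathcal V_i,b\Big]-\mathrm{Cov}(s\mid\mathcal V_i,b).$$

By (7), Lemma D.1 and $d\le n$, we have $\|\nabla\psi_i\|_{L^2}\lesssim n$. Dropping the covariance also gives $-\nabla^2\psi_i\preceq\eta_iI$ for some $\eta_i\ge0$ with $\|\eta_i\|_{L^2}\lesssim n$.

Put $v_i=(d-1)b-P\nabla\psi_i$. Apply Lemma A.1 to $A_i$ conditionally on $\mathcal V_i$, and take expectations. Inequality (3), together with (11), (12) and Lemma D.2, gives

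$$\mathbb E\|A_ib\|^2\lesssim\frac{\mathbb Ea_i^2}d+\frac{\mathbb Ea_i^4+\mathbb E[a_i^2\|h_i\|^2]}{d^2}\lesssim\rho\Big(\frac1d+\frac{\mathcal J_{t-1}}{d^2}\Big). \tag{13}$$

Inequality (4) and Cauchy–Schwarz give

$$\mathbb E\|A_iv_i\|^2\lesssim n\rho. \tag{14}$$

**Parts (a) and (c).** Fix $G$ and let $g=g_G^{1,t}$. For $i\in G$ we have $\mathcal F_G^{1,t}\subseteq\mathcal F_i$, so $g=\sum_{i\in G}\mathbb E[PA_ib\mid\mathcal F_G^{1,t}]$. Hence

$$\mathcal J_t\le n^2\max_i\mathbb E\|A_ib\|^2.$$

Substituting (13) proves (a). Substituting Lemma D.2 instead gives $\mathcal J_t\lesssim n^2\rho$. By (8) and Lemma D.1 we also have $\mathcal J_t\lesssim nd$. These two bounds prove (c).

**Part (b).** Since $g=Pg$, equation (8) gives $\mathbb E\|g\|^2=\sum_{i\in G}\mathbb E\langle g,\xi_ib\rangle$. In the $i$th term, substitute

$$(d-1)b=(v_i+PA_ib)+\bar h+(h_i-\bar h).$$

Both $g$ and $v_i+PA_ib$ are $\mathcal F_i$-measurable. So in the first of the three resulting terms we may replace $\xi_i$ by $A_i$. Cauchy–Schwarz then yields

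$$(d-1)\|g\|_{L^2}\le\sum_{i\in G}\|A_i(v_i+PA_ib)\|_{L^2}+\Big\|\Big(\sum_{i\in G}\xi_i\Big)\bar h\Big\|_{L^2}+\Big\|\sum_{i\in G}\xi_i(h_i-\bar h)\Big\|_{L^2}.$$

By (14) and Lemma D.2, the first term is $\lesssim n\sqrt{n\rho}$. By (11) and Lemma D.1, the second is $\lesssim\sqrt{nd}\,(\sqrt{\mathcal J_{t-1}}+1)$. For the third, the $\xi_i$ are symmetric, so pointwise

$$\Big\|\sum_{i\in G}\xi_i(h_i-\bar h)\Big\|\le\Big\|\sum_{i\in G}\xi_i^2\Big\|^{1/2}\Big(\sum_{i=1}^n\|h_i-\bar h\|^2\Big)^{1/2}.$$

By (11) and Lemmas D.1 and D.3, the third term obeys the same bound as the second. Maximizing over $G$,

$$\mathcal J_t\lesssim\frac{n^3\rho}{d^2}+\frac nd(\mathcal J_{t-1}+1).$$

Dividing by $d$ proves (b). ∎

## E Proofs of Lemmas D.1 to D.3

### E.1 Proof of Lemma D.1

Condition on $b$. For $1\le j\le3$ we have $\mathbb EH_j=0$. We first show that every fixed tensor $\Theta$ of order $j$ satisfies

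$$\|\langle\Theta,H_j\rangle\|_{L^q}\lesssim\|\Theta\|_F. \tag{15}$$

Differentiating a Gaussian density in an off-diagonal covariance gives

$$\partial_{\theta_a}\gamma_\theta=\sum_{l=1}^m\partial_{y_l}\partial_{x_{l,a}}\gamma_\theta.$$

Thus $\langle\Theta,\nabla_\theta^j\gamma_\theta\rangle$ is the contraction of the order-$2j$ derivative of $\gamma_\theta$ in the data with a tensor of Frobenius norm $m^{j/2}\|\Theta\|_F$. At $\|\theta\|=\tau$, the smallest eigenvalue of the covariance is $1-\tau\ge\sigma^2/4$. Orthogonality of the Hermite polynomials therefore gives

$$\mathbb E_{\gamma_\theta}\big(\langle\Theta,\nabla_\theta^j\gamma_\theta\rangle/\gamma_\theta\big)^2\le(2j)!\,(4/\sigma^2)^{2j}m^j\|\Theta\|_F^2.$$

The ratio is a polynomial of degree $2j$, so (F3) bounds its $L^q$ norm. The substitution $\theta=\tau e^{\vartheta K}b$ is a linear contraction, and $H_j$ is the conditional mean of the resulting ratio given the data. Jensen's inequality proves (15).

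Let $z$ be a unit vector. Applying (15) to coordinates and using Minkowski's inequality gives

$$\|\langle H_1,z\rangle\|_{L^q}\lesssim1,\qquad\|H_1\|_{L^q}\lesssim\sqrt d,\qquad\|\xi_iz\|_{L^q}\lesssim\sqrt d,\qquad\|\xi_i\|_{L^q}\lesssim d.$$

By Cauchy–Schwarz, the three kinds of summand $X$ obey the following bounds, up to $\lesssim$.

| $X$ | $\lVert\mathbb EX\rVert$ | $\lVert\mathbb EX^2\rVert$ | $\lVert X\rVert_{L^q}$ |
|---|---|---|---|
| $\xi_i$ | $0$ | $d$ | $d$ |
| $\xi_i^2$ | $d$ | $d^3$ | $d^2$ |
| $H_1H_1^\top$ | $1$ | $d$ | $d$ |

Center the summands, apply (F1), and use $d\le n$. ∎

### E.2 Proof of Lemma D.2

Write $\ell=\ell^{1,t}_{\{i\}}$. The conditional density of $S_i$ given $\mathcal F_i$, relative to $p_b$, is $\omega=\ell/f_i$. Let $\chi^2=\int(\omega-1)^2p_b$.

Since $\nabla^jf_i/f_i=\int H_j(\omega-1)p_b$, Cauchy–Schwarz and (15) give $\|\nabla^jf_i/f_i\|_F\lesssim\chi$ for $1\le j\le3$. By the quotient rule, $a_i\lesssim\chi+\chi^2$. It remains to show that $\|\chi\|_{L^q}\lesssim\sqrt\rho$.

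Given $b$, draw $S'\sim p_b$ independently of everything else. Put

$$\Delta_s=\phi_{s,i}(S';Y_{<s})-\phi_{s,i}(S_i;Y_{<s}),\qquad U=\sum_{s\le t}\Big(3\langle W_s^1,\Delta_s\rangle-\frac32\|\Delta_s\|^2\Big).$$

Then $\ell(S')/\ell(S_i)=e^U$. Bayes' rule gives $\mathbb E[1/\ell(S_i)\mid\mathcal F_i,S']=1/f_i$, so

$$\omega(S')=\mathbb E[e^U\mid\mathcal F_i,S'].$$

By Jensen's inequality, $\|\chi\|_{L^q}\le\|e^U-1\|_{L^q}$.

Each $\Delta_s$ is determined before $W_s^1$ is drawn, and $\sum_s\|\Delta_s\|^2\le4\rho$. So the martingale part of $U$ is sub-Gaussian with variance proxy $12\rho$, and the remaining part is at most $6\rho$ in absolute value. Since $q\rho\le C$,

$$\|e^U-1\|_{L^q}\le\|U\|_{L^{2q}}\,\|e^{|U|}\|_{L^{2q}}\le C\sqrt{q\rho}\,e^{Cq\rho}\lesssim\sqrt\rho.\qquad∎$$

### E.3 Proof of Lemma D.3

Fix a layer, and write $g_G=g_G^{c,t-1}$, $\mathcal F_G=\mathcal F_G^{c,t-1}$ and $\mathcal J(G)=\mathcal J_{t-1}(G)$. For $i\in G$ we have $\mathcal F_G\subseteq\mathcal F_{G\setminus i}$. Hence (8) gives

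$$\mathbb E\langle g_{G\setminus i},g_G\rangle=\sum_{j\in G\setminus i}\mathbb E\langle\xi_jb,g_G\rangle.$$

Summed over $i\in G$, these inner products equal $(|G|-1)\mathcal J(G)$. Expanding the squares,

$$D(G):=\sum_{i\in G}\mathbb E\|g_{G\setminus i}-g_G\|^2=2\mathcal J(G)+\sum_{i\in G}\big(\mathcal J(G\setminus i)-\mathcal J(G)\big).$$

Choose a size uniformly from $\{0,\dots,n\}$, and then a uniformly random set $G$ of that size. Let $\bar{\mathcal J}(j)$ be the average of $\mathcal J$ over sets of size $j$. The sum telescopes:

$$\mathbb E_GD(G)=\frac1{n+1}\Big(2\sum_{j=0}^n\bar{\mathcal J}(j)+\sum_{j=1}^nj\big(\bar{\mathcal J}(j-1)-\bar{\mathcal J}(j)\big)\Big)\le\frac3{n+1}\sum_{j=0}^n\bar{\mathcal J}(j)\le3\mathcal J_{t-1}.$$

The complement of $G$ has the same law as $G$. So some partition satisfies $D(G_2)+D(G_3)\le6\mathcal J_{t-1}$. Each client belongs to exactly one of its two parts, and therefore $\sum_i\mathbb E\|h_i-\bar h\|^2=D(G_2)+D(G_3)$. ∎
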